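# The levels at which the Palais–Smale type condition fails in optimal control with a finite control set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coron, Deng and Zhang introduced a Palais–Smale type condition for optimal control problems and applied it at the infimum of the cost. For finite control sets, we determine the possible sets of higher levels at which it fails. Under their regularity assumptions, the failure levels form an $F_\sigma$ set, the costs of the controls satisfying the maximum principle form a Suslin set, and the union of the two is compact (Proposition 2.1). Above the infimum there is no other restriction. Up to an affine normalization of the cost, one switched linear system with one polynomial terminal cost realizes every such pair of sets as its initial state varies (Theorem 2.1). All Lie brackets of length four vanish for this system. In contrast, an autonomous Mayer problem with real-analytic data whose brackets of length three vanish has at most countably many failure levels (Theorem 2.2).

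**Keywords:** Optimal control; Palais–Smale type condition; relaxed extremals; critical values.

**MSC 2020:** 49J15, 49J45, 49K15.

## 1. Introduction

When an optimal control problem lacks convexity, nearly optimal controls may oscillate ever faster, and the infimum need not be attained. Coron, Deng and Zhang [3] exclude this behavior by a control version of the Palais–Smale (PS) condition. It asks that controls which satisfy the Pontryagin maximum principle (PMP) with vanishing error, and whose costs tend to a level $C$, have a subsequence converging in the Ekeland metric. If it holds at the infimum of the cost, an optimal control exists [3, Theorem 2.1].

The condition makes sense at every level. In critical point theory the higher levels are the ones needed for minimax arguments, and locating the levels where compactness is lost is a basic problem; see, for instance, [12]. We ask the corresponding question for control systems.

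Let $T>0$, $x_0\in\mathbb R^n$ and $U=\{1,\dots,m\}$. Let $\mathcal U$ be the set of measurable maps $u:[0,T]\to U$, identified when they agree a.e. We consider the following problem.

**(P)** Minimize
$$J(u)=\int_0^T f^0(t,x(t),u(t))\,dt+h(x(T))$$
over $u\in\mathcal U$, where $\dot x=f(t,x,u)$ and $x(0)=x_0$.

Write $\mathcal F$ for the set of levels at which the (PS)-type condition fails. Write $\mathcal E$ for the set of costs of the (PMP) candidates, that is, of the controls satisfying the maximum principle. Our question is: *which sets $\mathcal F$ can occur, and what do the candidates reveal about them?* We answer it completely for the levels above the infimum. We also show that, for nilpotent systems with real-analytic data, uncountable sets of levels first appear in step three.

The closest earlier results concern Sard's theorem in infinite dimensions. Kupka [6] constructed a smooth function on a Hilbert space with a Cantor set of critical points whose values fill an interval; see also [8]. Lerario, Rizzi and Tiberio [9] recently disproved the sub-Riemannian Sard conjecture, and Wang and Zelenko [14] gave an equiregular counterexample. Those results produce large sets of critical values for unconstrained controls. Here the values must be prescribed exactly, which requires us to:

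1. make a given family of controls extremal although the cost varies over it;
2. determine which members of the family cause a loss of compactness;
3. exclude extremals at all other levels.

We borrow three ideas. Adding one digit of the cost at each scale is Kupka's mechanism. Running an infinite computation in finite time with piecewise constant velocities goes back to Asarin and Maler [2]. Describing Suslin sets by an event that recurs infinitely often is classical in automata theory; see [10].

On the positive side, the Sard property is known for Carnot groups of step two [1, 7], again without control constraints. Theorem 2.2 is a counterpart for the maximum principle with a finite control set. Its proof cuts every extremal into finitely many simple pieces. In a related setting, Haim-Kislev [4] showed that every convex polytope carries a closed characteristic of least action made of finitely many segments.

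Section 2 states the results, Section 3 gives examples, and Section 4 contains the proofs.

## 2. Main results

### 2.1. The (PS)-type condition and relaxed extremals

We use the standing assumption of [3], which for finite $U$ reads as follows.

**(A)** The maps $f,f^0$ are measurable in $t$ and $C^1$ in $x$, and $h$ is $C^1$. The maps $\nabla_xf$, $f(\cdot,0,\cdot)$ and $f^0(\cdot,0,\cdot)$ are bounded. For $x$ in any ball, $\nabla_xf^0$ is bounded and is continuous in $x$ uniformly in $(t,u)$.

A *relaxed control* is a measurable map $\mu$ from $[0,T]$ to the probability simplex in $\mathbb R^m$. The set $\mathcal M$ of relaxed controls is compact and metrizable in the weak-* topology. We identify $\mathcal U$ with the vertex-valued controls and call them *ordinary*. They are dense in $\mathcal M$ [15].

The state $x_\mu$ and the cost $J(\mu)$ are defined by averaging $f$ and $f^0$ with the weights $\mu_i(t)$. The adjoint state $p_\mu$ solves
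$$\dot p=\sum_i\mu_i\big(-p\nabla_xf(t,x_\mu,i)+\nabla_xf^0(t,x_\mu,i)\big),\qquad p(T)=-\nabla h(x_\mu(T)).$$
Set $H_i(t)=p_\mu(t)f(t,x_\mu(t),i)-f^0(t,x_\mu(t),i)$ and
$$\Gamma(\mu)=\int_0^T\Big(\max_iH_i-\sum_i\mu_iH_i\Big)dt,\qquad \mathcal Z=\{\mu\in\mathcal M\mid\Gamma(\mu)=0\}.$$
The elements of $\mathcal Z$ are the *relaxed extremals*, and those of $\mathcal Z\cap\mathcal U$ are the (PMP) candidates. The usual first variation formula is
$$\frac{d}{ds}J\big(\mu+s(\mu'-\mu)\big)\Big|_{s=0^+}=-\int_0^T\sum_i(\mu_i'-\mu_i)H_i\,dt,\qquad \mu'\in\mathcal M.\tag{2.1}$$
Hence $\mu\in\mathcal Z$ if and only if all these derivatives are nonnegative. In that case we also call $\mu$ *stationary* for $J$.

**Definition 2.1** ([3, Definition 2.1]). A *(PS) sequence at level $C$* is a sequence $u_k\in\mathcal U$ with $J(u_k)\to C$ and $\Gamma(u_k)\to0$. The *(PS)-type condition holds at $C$* if every such sequence has a subsequence converging in $\mathcal U$ for the Ekeland metric $d(u,u')=|\{t\mid u(t)\ne u'(t)\}|$.

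Here $\Gamma(u_k)$ is the least admissible value of the error $c_k$ in [3]. We denote by $\mathcal K$ the set of levels at which a (PS) sequence exists.

### 2.2. Statements

Recall that a *Suslin set*, also called an analytic set, is a continuous image of a Polish space.

**Proposition 2.1.** *Assume that $U$ is finite and (A) holds. Then*
$$\mathcal K=J(\mathcal Z),\qquad \mathcal F=J(\mathcal Z\setminus\mathcal U),\qquad \mathcal E=J(\mathcal Z\cap\mathcal U).$$
*Thus the (PS)-type condition holds at $C$ if and only if every relaxed extremal of cost $C$ is ordinary. Moreover, $\mathcal F$ is an $F_\sigma$ set, $\mathcal E$ is a Suslin set, and $\mathcal K=\mathcal F\cup\mathcal E$ is compact with least element $\inf J$.*

This proposition is elementary. It rests on the familiar fact that weak convergence to extreme points is strong [13]. Our main result is its converse.

**Theorem 2.1.** *There exist $T>0$, integers $n,m$, a polynomial $h$ on $\mathbb R^n$, and matrices $A_1,\dots,A_m\in\mathbb Q^{n\times n}$ satisfying $A_iA_jA_kA_l=0$ for all $i,j,k,l$, with the following property.*

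*Let $F\subset(0,1]$ be an $F_\sigma$ set and $E\subset(0,1]$ a Suslin set such that $\{0\}\cup F\cup E$ is compact. Then there is $x_0\in\mathbb R^n$ for which the problem*
$$\text{minimize } h(x(T)),\qquad \dot x=A_{u(t)}x,\quad x(0)=x_0,\tag{2.2}$$
*has $\min_{\mathcal U}J=0$ and*
$$\mathcal F\setminus\{0\}=F,\qquad \mathcal E\setminus\{0\}=E.$$
*If $F\cup E$ is itself compact, $x_0$ can be chosen so that, in addition, $0\notin\mathcal F$ and exactly one (PMP) candidate has cost $0$.*

In any problem covered by Proposition 2.1, an increasing affine change of the cost makes $\inf J=0$ and $\mathcal K\subset[0,1]$. The sets $\mathcal F\setminus\{0\}$ and $\mathcal E\setminus\{0\}$ then satisfy the hypotheses of Theorem 2.1. The two results therefore describe exactly what can happen above the infimum. We do not claim to realize every possible behavior at the infimum itself, and we have not tried to make $n$ or $m$ small.

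The order of nilpotency in Theorem 2.1 cannot be lowered.

**Theorem 2.2.** *Assume that $U$ is finite, (A) holds, $f^0=0$ and $f(t,x,i)=X_i(x)$. Suppose that $h$ and the $X_i$ are of class $C^\infty$ and that*
$$[X_i,[X_j,X_k]]=0\qquad\text{for all }i,j,k\in U.$$
*Then $\mathcal K$ has Lebesgue measure zero. If $h$ and the $X_i$ are real-analytic, then $\mathcal K$ is at most countable.*

**Remark 2.1.** The sufficient condition (H) of [3, Proposition 2.1] asks for an a.e. unique maximizer of the limiting Hamiltonian. It is not necessary. For $\dot x=u\in\{0,1\}$, $x(0)=0$ and $J=x(T)^2$, the only relaxed extremal is $u\equiv0$. Thus $\mathcal F=\emptyset$, although $p\equiv0$ along this extremal.

## 3. Examples

### 3.1. A failure level above the infimum

**Example 3.1.** Consider [3, Example 3.2], in which $T=1$, $\dot x\in\{2,1,-1,-2\}$, $x(0)=0$ and
$$J=\int_0^1x^2\,dt+x(1)^2(2-x(1)).$$
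It is shown there that the only candidate is $\dot x\equiv2$, with cost $4/3$. We claim that $\mathcal F=\{0,128/75\}$.

*Proof.* A relaxed extremal satisfies $\dot p=2x$, $p(1)=3x(1)^2-4x(1)$, and $\dot x=2\operatorname{sgn}p$ where $p\neq0$. Hence $x^2-2|p|$ is constant. If $p(0)\ne0$, then $p$ never vanishes and the control is ordinary.

Suppose that $p(0)=0$. Since $|p|$ is strictly convex wherever it is positive, $p$ cannot return to zero after leaving it. So for some $s\in[0,1]$ we have $x=p=0$ on $[0,1-s]$ and $(x(1),p(1))=\pm(2s,2s^2)$. The terminal condition gives either $s=0$, or $s=4/5$ with the plus sign. Both trajectories come from relaxed extremals that are not ordinary. Their costs are $0$ and $128/75$. ∎

### 3.2. Infinitely many levels in step two

**Example 3.2.** Let $T=1$, $(u_1,u_2)\in\{(\pm1,0),(0,\pm1)\}$, $u_3\in\{\pm1\}$, and
$$\dot x=(u_1,\ u_2,\ x_1u_2-x_2u_1,\ u_3),\qquad x(0)=0,\qquad J=-x_3(1).$$
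Theorem 2.2 applies, and $\mathcal F$ is infinite.

*Proof.* Solving the adjoint equation gives the Hamiltonian
$$(x_2(1)-2x_2)u_1+(2x_1-x_1(1))u_2.$$
For $k\ge0$ and $s=1/(4k+2)$, let $(x_1,x_2)$ run counterclockwise along $4k+2$ consecutive sides of the square $[0,s]^2$. It ends at $(s,s)$, the maximum condition holds on each side, and $J=-1/(8k+4)$. Giving equal weights to $u_3=\pm1$ yields a relaxed extremal that is not ordinary. ∎

### 3.3. Prescribed levels

**Example 3.3.** Put $I=[1/2,1]$. By Theorem 2.1, each of the following occurs in problem (2.2) for a suitable initial state.

1. The (PS)-type condition fails exactly at the rational points of $I$, and the nonzero costs of candidates are exactly the irrational points of $I$.
2. There is only one candidate, and it is optimal, but the condition fails at every level in $I$.
3. The condition holds at every real level, and the nonzero costs of candidates form any prescribed compact subset of $I$.

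## 4. Proofs of the main results

### 4.1. Proof of Proposition 2.1

*Step 1.* The functions $J$ and $\Gamma$ are continuous on $\mathcal M$. Indeed, let $\mu^k\to\mu$. By Gronwall's inequality, the pairs $(x_{\mu^k},p_{\mu^k})$ are uniformly bounded and uniformly Lipschitz. Along a uniformly convergent subsequence, the coefficients of $\mu_i^k$ in the state and adjoint equations converge in $L^1$ by dominated convergence. We may therefore pass to the limit in the integral equations, and uniqueness identifies the limit as $(x_\mu,p_\mu)$. The same argument applies to the integrals defining $J$ and $\Gamma$.

*Step 2.* For ordinary controls, viewed as vertex-valued maps,
$$d(u,u')=T-\int_0^Tu\cdot u'\,dt.$$
So a sequence in $\mathcal U$ converges for $d$ if and only if it converges in $\mathcal M$ to an ordinary control.

By Step 1, every cluster point in $\mathcal M$ of a (PS) sequence at level $C$ is a relaxed extremal of cost $C$. Conversely, every $\mu\in\mathcal Z$ is the limit of a sequence in $\mathcal U$, and this is a (PS) sequence at level $J(\mu)$. This proves the formulas for $\mathcal K$ and $\mathcal F$. The formula for $\mathcal E$ is its definition.

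*Step 3.* The function $D(\mu)=\int_0^T(1-|\mu(t)|^2)\,dt$ is nonnegative and upper semicontinuous, and it vanishes exactly on $\mathcal U$. Thus $\mathcal Z\setminus\mathcal U$ is the union of the compact sets $\mathcal Z\cap\{D\ge1/k\}$, and $\mathcal Z\cap\mathcal U$ is a $G_\delta$ subset of the compact set $\mathcal Z$. Taking images under $J$ gives the stated types of sets. Finally, a minimizer of $J$ on $\mathcal M$ is stationary, and its cost equals $\inf_{\mathcal U}J$ by density. ∎

### 4.2. Two lemmas

We first associate a control system with a flow chart. A *flow chart* is a finite directed graph with vertex set $V$, without loops, in which two vertices are joined by at most one edge, counting both directions.

The state is $z=(\tau,r)$. Here $\tau\in\mathbb R^V$ records the position in the chart, and $r$ is a finite list of real *registers*. Put $\sigma=\sum_v\tau_v$. Initially $\tau=\mathbf e_{v_0}$, the basis vector of a starting vertex $v_0$.

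Each edge $(v,v')$ carries one or two control values, called *modes*, each with a constant velocity. In all of them
$$\dot\tau=-\mathbf e_v+\rho\,\mathbf e_{v'},\tag{4.1}$$
and all have the *constraints* $\tau_{v''}=0$ for $v''\notin\{v,v'\}$. The edges are of the following types.

- **test**$(L=0)$, where $L$ is a linear form in $(\sigma,r)$. There is one mode, with $\rho=1$, $\dot r=0$ and the extra constraint $L=0$. If $L$ is the zero form, the edge is *blank*.
- **halve**. There is one mode, with $\rho=1/2$ and $\dot r=0$.
- **raise**$(r_j)$ and **lower**$(r_j)$. There are two modes, both with $\rho=1$. The *moving* mode has $\dot r_j=1$ for raise and $\dot r_j=-1$ for lower, and fixes the other registers. The *resting* mode has $\dot r=0$ and the extra constraint $r_j=0$.

The constraints are imposed only through a penalty. Let $\phi_i(z)$ be the sum of the squares of the linear forms defining the constraints of mode $i$, and set
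$$\Pi_0(\mu)=\int_0^T\sum_i\mu_i\,\phi_i(z)\,dt.$$
Call a relaxed control *faithful* if $\Pi_0(\mu)=0$ and $\tau(T)=0$.

A *run* is an ordinary control that follows an infinite directed path from $v_0$ and respects the constraints. More precisely, an edge $(v,v')$ entered with $\tau=s\mathbf e_v$ is traversed with its own modes for a time $s$, and is left with $\tau=\rho s\mathbf e_{v'}$. We denote the total duration of a run by $t^*$.

**Lemma 4.1.** *A faithful control $\mu$ coincides on $[0,t^*)$ with a run of duration $t^*\le T$, and $\tau=0$ on $[t^*,T]$. It is ordinary if and only if $t^*=T$.*

*Proof.* For a.e. $t$, the state satisfies the constraints of every mode with positive weight. By continuity, the support of $\tau(t)$ is contained in an edge for every $t$. On the open set of times where this support has two elements, only the modes of that edge have weight, so (4.1) holds.

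Let $(v,v')$ be an edge. The signs $\tau_v<0<\tau_{v'}$ would persist until time $T$, and the signs $\tau_v>0>\tau_{v'}$ would persist back to time $0$. Neither is possible. Moreover, $\sigma$ is nonincreasing and $\sigma(T)=0$. Hence $\tau\ge0$ throughout, and $\tau$ vanishes exactly on some interval $[t^*,T]$.

At a.e. time when the support is a single vertex $v$, all other coordinates of $\tau$ have derivative zero. Only edges incident to $v$ can have weight at such a time. Each of them moves the coordinate of its other endpoint, and none of the others moves that coordinate. All weights would thus be zero, so these times form a null set.

Now suppose that $\tau(t_0)=s\mathbf e_v$ with $s>0$. On $[t_0,t_0+s/2)$ we have $\tau_v>s/2$. Consider a maximal interval of two-point support that begins in this range. It belongs to an edge leaving $v$, because $\tau\ge0$, and by (4.1) its length exceeds $s/2$. So there is at most one such interval. By the preceding paragraph there is exactly one, and it begins at $t_0$. By induction, $\tau$ follows an infinite path. The traversal times are the successive values of $\sigma$ and are summable, so the path occupies exactly $[0,t^*)$.

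On an edge with two modes, the resting mode has no weight where $r_j\ne0$. The moving mode has no weight a.e. on $\{r_j=0\}$, since $\dot r_j=0$ a.e. there. Thus $\mu$ is ordinary on $[0,t^*)$. On $[t^*,T]$ we have $\dot\tau=0$, whereas every single mode moves $\tau$. This gives the last assertion. ∎

Next we encode sets by real numbers. On the square $Q=[0,1]^2$, with coordinates $(a,y)$, define
$$(\lambda_0,\dots,\lambda_4)=\Big(\frac12,\ \frac{1+a}3,\ \frac{2-a}3,\ \frac{1+y}3,\ \frac{2-y}3\Big).$$
For $b=(b_0,\dots,b_4)\in(0,1)^5$ and $k\ge0$, put
$$g_k^b=\min_{0\le j\le4}\big(\{2^kb_j\}-\lambda_j\big),$$
where braces denote the fractional part.

**Lemma 4.2.** *Let $K\subset[0,1]$ be compact and let $W\subset Q$ be a $G_\delta$ set. There are $b,b'\in(0,1)^5$, with no dyadic rational coordinate, such that:*

1. *$g_k^b(a,y)\le0$ for all $k$ if and only if $a\in K$;*
2. *at each point of $W$, $g_k^{b'}>0$ for infinitely many $k$;*
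3. *at each point of $Q\setminus W$, $g_k^{b'}<0$ for all large $k$.*

*Proof.* Consider any sequence of pairs $B_i\subset O_i\subset Q$, where $B_i$ is a closed rectangle, possibly empty, and $O_i$ is relatively open. For each $i$ there is a nonempty open set of $\gamma\in(0,1)^4$ such that
$$B_i\subset\{\lambda_j<\gamma_j,\ 1\le j\le4\},\qquad \{\lambda_j\le\gamma_j,\ 1\le j\le 4\}\subset O_i.$$
Choose four binary words of equal length, each ending in $01$, such that these inclusions hold whenever the expansions of the $\gamma_j$ begin with them.

Concatenate these words over $i$ to obtain the binary expansions of $b_1,\dots,b_4$. Let $k_i$ be the number of digits preceding the $i$-th word, and put $b_0=\sum_i2^{-k_i-1}$. Then
$$B_i\subset\{g_{k_i}^b>0\},\qquad\{g_{k_i}^b\ge0\}\subset O_i,\qquad g_k^b<0\ \text{ on $Q$ for all other }k.$$

To obtain (1), let every $O_i$ be the complement of $K\times[0,1]$ in $Q$, and let the $B_i$ cover it.

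To obtain (2) and (3), write $W$ as the intersection of a decreasing sequence of bounded open sets $G_l\subset\mathbb R^2$. By the Whitney decomposition, $G_l$ is a union of closed squares with slightly larger open squares that lie in $G_l$ and cover each point finitely often. Intersect these pairs of squares with $Q$ and list them for all $l$, adding empty pairs if necessary. A point of $W$ lies in infinitely many $B_i$. Any other point lies in finitely many $G_l$, and hence in finitely many $O_i$. The construction above now gives $b'$. ∎

### 4.3. Proof of Theorem 2.1

*Step 1. The sets to be encoded.* Let $F'$ and $E'$ be the images of $F$ and $E$ under the square root. If $F\cup E$ is not compact, add $0$ to $F'$. Then $K=F'\cup E'$ is compact.

A Suslin subset of $[0,1]$ is the projection of a closed subset of $[0,1]\times\mathbb N^{\mathbb N}$ [5, Section 14.A]. Identifying $\mathbb N^{\mathbb N}$ with the irrationals in $(0,1)$, we obtain a $G_\delta$ set $W_0\subset[0,1]\times(0,1)$ that projects onto $E'$. The set
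$$W=W_0\cup\big((K\setminus F')\times[0,1]\big)$$
is a $G_\delta$ subset of $K\times[0,1]$. With $\operatorname{pr}(a,y)=a$, it satisfies
$$\operatorname{pr}W=E',\qquad \operatorname{pr}\big((K\times[0,1])\setminus W\big)=F'.\tag{4.2}$$
Take $b,b'$ from Lemma 4.2.

*Step 2. The flow chart.* The registers are $r_0,r_1,r_2,w,\beta$ and $c_j,c_j'$ for $0\le j\le4$. Initially $c_j=b_j$, $c_j'=b_j'$ and $\beta=1$, and the others are zero. We use three abbreviations for paths:

- **clear**$(r)$: lower$(r)$, test$(r=0)$. It can be traversed exactly when $r\in[0,\sigma]$, and it sets $r$ to zero.
- **check**$(L)$: raise$(w)$, test$(w=L)$, clear$(w)$. It can be traversed exactly when $L\in[0,\sigma]$.
- $r\leftarrow L$: raise$(w)$, test$(w=L)$, clear$(r)$, raise$(r)$, test$(r=w)$, clear$(w)$. It can be traversed exactly when $r,L\in[0,\sigma]$, and it assigns the value of $L$ to $r$.

The last two start and end with $w=0$, and $L$ does not involve $w$. They use the fact that raise, applied to a zero register, can produce any value in $[0,\sigma]$ and no other.

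The chart begins with the prologue raise$(r_0)$, raise$(r_2)$, $r_1\leftarrow r_0$. Denote by $(a,y)\in Q$ the resulting values of $(r_0,r_2)$. The rest of the chart is a loop, whose passages we call rounds $k=0,1,2,\dots$. At the start of round $k$ we shall have
$$\sigma=2^{-k},\quad r_1=\sigma a,\quad r_2=\sigma y,\quad c_j=\sigma\{2^kb_j\},\quad c_j'=\sigma\{2^kb_j'\}.\tag{4.3}$$
Since the $\lambda_j$ are affine, the expressions
$$L_j=c_j-\sigma\lambda_j(r_1/\sigma,r_2/\sigma),\qquad L_j'=c_j'-\sigma\lambda_j(r_1/\sigma,r_2/\sigma)$$
are linear forms. A round consists of the following instructions.

1. Choose $j$ and perform check$(-L_j)$.
2. Either choose $j$ and perform check$(-L_j')$, or *wait*. To wait, perform check$(L_j')$ for all $j$, go any number of times around a triangle with edges lower$(\beta)$, blank, blank, and then perform test$(\beta=\sigma)$.
3. For each register $c$ among the $c_j,c_j'$, perform either $c\leftarrow2c$ or $c\leftarrow2c-\sigma$. Then perform $r\leftarrow r/2$ for these ten registers and for $r_1,r_2$.
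4. Perform raise$(w)$, called the *first steering edge*, and clear$(w)$.
5. Traverse one of eight halve edges, labeled by a digit $\delta\in\{0,\dots,7\}$.
6. Perform raise$(w)$, called the *second steering edge*, and clear$(w)$. Traverse a blank edge, called the *return edge*, and go back to instruction 1.

Call the steering, halve and return edges *marked*. We insert an unmarked blank edge before and after each marked edge, so that no other edge touches its endpoints. Alternatives are drawn as paths that share only their endpoints. They are padded with blank edges to equal length, not counting the triangle. The result is a flow chart, and it does not depend on $F$ or $E$.

*Step 3. The runs.* Since the $b_j,b_j'$ are not dyadic, exactly one of the two assignments in instruction 3 is possible for each $c$. This proves (4.3) by induction. Consequently, in round $k$:

- instruction 1 can be executed exactly when $g_k^b(a,y)\le0$;
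- the first option of instruction 2 is available exactly when $g_k^{b'}(a,y)\le0$;
- waiting is available exactly when $g_k^{b'}(a,y)\ge0$.

For the last point, note that $\beta$ is a positive integer multiple of $\sigma$, so it can be lowered to $\sigma$. If it is lowered further, the triangle can never be left and the run has infinite duration.

Let $t_0$ be the duration of the prologue. Apart from the triangle, round $k$ lasts $\Lambda2^{-k}$ for a fixed $\Lambda$. Each turn around the triangle lasts $3\sigma$ and lowers $\beta$ by $\sigma$. Define
$$T=t_0+2\Lambda+3.$$
A run of finite duration completes all rounds and has $t^*=T-3\lim\beta$. A wait in round $k$ leaves $\beta=2^{-k}$, so $t^*=T$ exactly when there are infinitely many waits.

If $t^*<T$, we extend the run to a faithful control by giving weight $1/3$ to the moving mode and to each of the two blank modes of the triangle. Lemmas 4.1 and 4.2 now give the following statement.

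**(R)** *The pairs $(a,y)$ of faithful controls are exactly the points of $K\times[0,1]$. A faithful control is ordinary if and only if $(a,y)\in W$.*

The digits $\delta_k$ and the switching times on the steering edges can be chosen freely. Also, $r_0(T)=a$ for every faithful control. Indeed, only the first edge moves $r_0$ or $\tau_{v_0}$, and $\tau_{v_0}=0$ after time $1$.

*Step 4. Making the runs stationary.* Let $V_2$ consist of the vertices from the heads of the halve edges to the tail of the return edge, inclusive. Let $V_1=V\setminus V_2$, and put $\sigma_l=\sum_{v\in V_l}\tau_v$ for $l=1,2$. Only the halve edges and the return edge join $V_1$ and $V_2$. Define
$$\ell_i=\begin{cases}\frac{\delta}{8}(\sigma_1+2\sigma_2)^2&\text{for the halve edge labeled }\delta,\\ 4\sigma_1\sigma_2&\text{for the moving mode of a steering edge},\\ -4\sigma_1\sigma_2&\text{for the resting mode of a steering edge},\\ 0&\text{for all other modes,}\end{cases}$$
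and set
$$R(\mu)=\int_0^T\sum_i\mu_i\ell_i\,dt,\qquad S=R+\kappa\Pi_0.$$

We claim that, for a sufficiently large absolute constant $\kappa$, *every $(a,y)\in K\times[0,1]$ belongs to a faithful control that is stationary for $S$ and has $R=a$.*

Choose the digits so that $a=\sum_{k\ge0}\delta_k8^{-k-1}$, and write $s=2^{-k}$ in round $k$. Along a run, $\sigma_1\sigma_2=0$ on the steering edges and $\sigma_1+2\sigma_2=s$ on the halve edge. Round $k$ therefore contributes $\delta_ks^3/8$ to $R$, and $R=a$.

It remains to choose the steering times. Put
$$a_k=\sum_{j\ge k}\delta_j8^{k-j-1}\in[0,1],\qquad\text{so that}\qquad 8a_k=\delta_k+a_{k+1}.$$
Since $\nabla\phi_i=0$ wherever $\phi_i=0$, the adjoint equation for $S$ along a faithful control is $\dot p=\sum_i\mu_i\nabla\ell_i$, with $p(T)=0$. We solve it in the form $p=-\pi_1\nabla\sigma_1-\pi_2\nabla\sigma_2$, so that $\dot\pi_l=-\partial\ell_i/\partial\sigma_l$ in mode $i$. Starting from $\pi_1=\pi_2=3a$, we arrange the following values.

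| Position in round $k$ | $\pi_1/s^2$ | $\pi_2/s^2$ |
|---|---|---|
| start | $3a_k$ | $3a_k$ |
| after the first steering edge | $3a_k$ | $6a_k-\delta_k/4$ |
| after the halve edge | $3a_k-\delta_k/4$ | $3a_{k+1}/4$ |
| after the second steering edge | $3a_{k+1}/4$ | $3a_{k+1}/4$ |

We verify the three transitions.

- The first steering edge fixes $\pi_1$. Its switching time can be chosen to change $\pi_2/s^2$ by any amount in $[-4,4]$. The required amount is $3a_k-\delta_k/4\in[0,3]$.
- On the halve edge, $\dot\pi_1=-\delta_ks/4$ and $\dot\pi_2=-\delta_ks/2$ for a time $s$. This gives the third row.
- The second steering edge fixes $\pi_2$ and can change $\pi_1/s^2$ by any amount in $[-1,1]$. The required amount is $(3a_{k+1}-\delta_k)/8$, which lies in this range.

The last row is the first row of the next round. Throughout, $|\pi_1|+|\pi_2|$ is at most an absolute constant times $\sigma^2$. Hence $p(t)\to0$ as $t\to t^*$, and the extension of $p$ by zero solves the adjoint equation on $[0,T]$.

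The Hamiltonian of mode $i$ is $H_i=H_i^0-\kappa\phi_i$, where
$$H_i^0=\begin{cases}\pi_1-\pi_2/2-\ell_i&\text{for a halve edge},\\ \pi_2-\pi_1&\text{for the return edge},\\ -\ell_i&\text{for a steering edge},\\ 0&\text{for an unmarked edge.}\end{cases}$$
Fix $t<t^*$, and let $e=(v,v')$ be the edge being traversed. There are three cases for the mode $i$.

- *It belongs to $e$.* Then $H_i^0=0$ by the table, since $\pi_1-\pi_2/2$ is constant along the halve edge.
- *It belongs to another edge $e'$ that touches $e$.* If $e'$ is unmarked, then $H_i^0=0$. If $e'$ is marked, then $e$ is the blank edge traversed just before or just after $e'$. The quantities $\pi_l,\sigma_l$ are constant along $e$, so again $H_i^0=0$.
- *Its edge is disjoint from $e$.* Then $\phi_i\ge\tau_v^2+\tau_{v'}^2\ge\sigma^2/2$, while $|H_i^0|\le C_0\sigma^2$ for an absolute constant $C_0$.

Fix an integer $\kappa\ge2C_0$. Then $H_i\le0$ for every mode, with equality for the mode in use. On $[t^*,T]$ we have $H_i=-\kappa\phi_i$, which also vanishes for the modes in use. The claim follows from (2.1).

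*Step 5. Excluding all other levels.* Take as control set the product of the set of modes with $\{0,1\}$. A relaxed control now has two marginals: $\mu$ as before, and the weight $\nu(t)\in[0,1]$ of the value $1$. It is ordinary exactly when both marginals are. The cost below depends only on $(\mu,\nu)$, and these can be varied independently.

Fix a mode $i_0$ and define
$$\theta=\int_0^T\nu\,dt,\qquad N=\int_0^T(1-\mu_{i_0})\,dt,$$
$$\Pi=\Pi_0+|\tau(T)|^2+(R-r_0(T))^2+\Big(\int_0^Tt\,\nu\,dt-\frac{\theta^2}2\Big).$$
The last term is nonnegative and vanishes only for $\nu=\mathbf 1_{[0,\theta]}$. Thus $\Pi\ge0$. If $\Pi=0$, then $\nu$ is ordinary, $\mu$ is faithful, and $S=a\in K$. The cost is
$$J=\big(1+(\theta-1)^3\big)S^2+\theta\,\Pi-\varepsilon(\theta-1)^3N.\tag{4.4}$$

If $F\cup E$ is not compact, take $\varepsilon=0$. If it is compact, then $0\notin K$, so the continuous function $S^2+\Pi/(6T^2)$ is positive on the compact set of relaxed controls. In that case choose $\varepsilon>0$ with
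$$\varepsilon T<\min\Big(S^2+\frac{\Pi}{6T^2}\Big).\tag{4.5}$$

Let $(\mu,\nu)$ be stationary for $J$. Suppose first that $\theta=0$. As long as $\nu=0$, we have $J=\varepsilon N$, which is affine in $\mu$. Varying $\mu$ toward the constant mode $i_0$ gives $\varepsilon N=0$. Hence $J=0$, and if $\varepsilon>0$ the control is the constant $(i_0,0)$.

Suppose next that $\theta>0$. The derivative of $J$ in a direction $\nu'-\nu$ is
$$\int_0^T\big(G+\theta(t-\theta)\big)(\nu'-\nu)\,dt,\qquad G=3(\theta-1)^2(S^2-\varepsilon N)+\Pi.$$
Stationarity forces $G+\theta(t-\theta)\le0$ for a.e. $t$ with $\nu(t)>0$. Since $\nu\le1$, the essential supremum of these times is at least $\theta$. Therefore $G\le0$.

If $\varepsilon=0$, it follows that $\Pi=0$, and that either $\theta=1$ or $S=0$. In the latter case $J=0$. If $\varepsilon>0$, then $(\theta-1)^2\le T^2$ gives
$$G\ge3(\theta-1)^2\Big(S^2+\frac{\Pi}{6T^2}-\varepsilon N\Big)+\frac\Pi2,$$
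and (4.5) yields $\theta=1$ and $\Pi=0$.

We have shown that every stationary control of nonzero cost has $\nu=\mathbf 1_{[0,1]}$, a faithful $\mu$, and $J=a^2$.

Conversely, given $(a,y)\in K\times[0,1]$, take $\mu$ from Step 4 and $\nu=\mathbf 1_{[0,1]}$. Then $\theta=1$, $\Pi=0$ and $J=a^2$. In every admissible direction, (4.4) gives
$$J'=2a\,S'+\Pi'\ge0,$$
because $\mu$ is stationary for $S$ and $\Pi$ is at its minimum. So this control is a relaxed extremal.

By (R), (4.2) and Proposition 2.1, whose hypotheses are checked in Step 6, we obtain $\mathcal F\setminus\{0\}=F$ and $\mathcal E\setminus\{0\}=E$. All stationary values are nonnegative, and the constant control $(i_0,0)$ has cost $0$, so it is optimal. If $\varepsilon>0$, it is the only relaxed extremal of cost $0$, because $0\notin K$. This gives the last assertion of the theorem.

*Step 6. Linear form.* Take as state variables the following quantities, with integrals evaluated up to the current time:

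- weight $0$: the constants $1$ and $\varepsilon$;
- weight $1$: $t$, $\theta$, $N$ and the coordinates of $z$;
- weight $2$: $\int t\,\nu\,dt$ and the products of two coordinates of $z$;
- weight $3$: $R$ and $\Pi_0$.

For each control value, $\dot z$ is constant and $\ell_i,\phi_i$ are quadratic forms. So the derivative of each variable of positive weight is a rational linear combination of variables of weight one less. The system therefore has the form $\dot x=A_ux$, and every product of four of its matrices is zero. Its relaxed trajectories are those used above, (4.4) is a polynomial $h(x(T))$, and (A) holds. The sets $F,E$ enter only through $b,b',\varepsilon$, that is, through $x_0$. ∎

### 4.4. Proof of Theorem 2.2

Let $\mu$ be a relaxed extremal. We show that $J(\mu)$ is a critical value of one of countably many functions of finitely many variables.

*Step 1. The switching functions.* We use the convention $[X,Y]=(\nabla Y)X-(\nabla X)Y$. For any smooth vector field $Y$,
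$$\frac d{dt}\big(pY(x)\big)=\sum_i\mu_i\,p[X_i,Y](x).$$
Thus $\omega_{ij}=p[X_i,X_j](x)$ is a constant antisymmetric matrix, and $H_j=pX_j(x)$ satisfies
$$\dot H_j=\sum_i\mu_i\omega_{ij}.\tag{4.6}$$
Put $\bar H=\max_jH_j$. At a.e. time, $\mu_j>0$ implies $H_j=\bar H$, and hence $\dot H_j=\dot{\bar H}$. Therefore $\dot{\bar H}=\sum_{i,j}\mu_i\omega_{ij}\mu_j=0$, and $\bar H$ is constant.

*Step 2. A finite partition.* Call an interval *good* if there is $I\subset U$ such that, on this interval, $\mu$ is a.e. supported in $I$ and $H_j\equiv\bar H$ for all $j\in I$.

Fix $t_0<T$. On a short interval $[t_0,t_1]$, only indices $j$ with $H_j(t_0)=\bar H$ have weight. Put $\xi(t)=\int_{t_0}^t\mu$. For $t,t'\in[t_0,t_1]$, equation (4.6) gives
$$\sum_{i,j}\xi_i(t)\,\omega_{ij}\,\xi_j(t')=\sum_j\xi_j(t')\big(H_j(t)-\bar H\big)\le0.$$
The left side changes sign when $t$ and $t'$ are exchanged, so it is zero. Taking $t'=t_1$, we find $H_j\equiv\bar H$ on $[t_0,t_1]$ whenever $\xi_j(t_1)>0$. Thus $[t_0,t_1]$ is good.

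The same argument applies to the left of any $t_0>0$. Subintervals of good intervals are good, so compactness yields a partition of $[0,T]$ into finitely many good intervals.

*Step 3. Replacement by finitely many arcs.* Write $X(\xi)=\sum_i\xi_iX_i$. By (A), these fields are complete. On a good interval with index set $I$, equation (4.6) shows that $\mu(t)$ lies a.e. in the linear space
$$\mathcal L=\Big\{\xi\in\mathbb R^I\ \Big|\ \sum_i\xi_i\omega_{ij}=0\text{ for all }j\in I\Big\}.$$
Since brackets of length three vanish, the Magnus expansion stops at its second term. The flow of $\mu$ over the interval is therefore $e^{X(\bar\xi)}\circ e^Y$, where
$$\bar\xi=\int\mu\,dt,\qquad Y=\frac12\iint_{t<t'}[X(\mu(t)),X(\mu(t'))]\,dt\,dt'.$$
Expanding in a basis of $\mathcal L$ expresses $Y$ as a finite sum of commuting fields $[X(\alpha),X(\alpha')]$ with $\alpha,\alpha'\in\mathcal L$. Each of them satisfies
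$$e^{[X(\alpha),X(\alpha')]}=e^{-X(\alpha')}\circ e^{-X(\alpha)}\circ e^{X(\alpha')}\circ e^{X(\alpha)}.$$
Hence the flow over the interval is a finite composition of maps $e^{X(\xi)}$, with vectors $\xi\in\mathcal L$ whose sum is $\bar\xi$. These vectors may have negative entries.

*Step 4. A finite-dimensional critical point.* For a finite sequence $\mathbf I=(I_1,\dots,I_q)$ of nonempty subsets of $U$, define
$$\Phi_{\mathbf I}(\xi^1,\dots,\xi^q)=h\big(e^{X(\xi^q)}\circ\dots\circ e^{X(\xi^1)}(x_0)\big),\qquad \xi^l\in\mathbb R^{I_l}.$$
Let $\Sigma_{\mathbf I}$ be the hyperplane $\sum_{l,j}\xi_j^l=T$. Apply Step 3 on each good interval, and attach to each new arc the index set of that interval. This gives a sequence $\mathbf I$ and a point of $\Sigma_{\mathbf I}$ whose path ends at $x_\mu(T)$. At this point $\Phi_{\mathbf I}=J(\mu)$.

Solve the adjoint equation along the new path, with the same terminal covector, and denote its switching functions by $\tilde H_j$. The matrix $\omega$ is unchanged, since it is constant and has the same terminal value. By (4.6) and the preservation of each $\bar\xi$, the $\tilde H_j$ agree with the $H_j$ at the ends of the good intervals. Since the new arcs have directions in the corresponding spaces $\mathcal L$, we get $\tilde H_j\equiv\bar H$ on the $l$-th arc for every $j\in I_l$. The first variation formula now gives
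$$\frac{\partial\Phi_{\mathbf I}}{\partial\xi_j^l}=-\bar H\qquad\text{for all }l\text{ and all }j\in I_l.$$
Thus $J(\mu)$ is a critical value of the restriction of $\Phi_{\mathbf I}$ to $\Sigma_{\mathbf I}$.

There are countably many sequences $\mathbf I$. For smooth data, each restriction has a null set of critical values by Sard's theorem. For real-analytic data, each has at most countably many, because a real-analytic function takes finitely many values on any compact set of critical points [11]. Since $\mathcal K=J(\mathcal Z)$, the theorem follows. ∎

## References

[1] A. Agrachev, A. Gentile and A. Lerario, *Geodesics and horizontal-path spaces in Carnot groups*, Geom. Topol. 19 (2015), 1569–1630.

[2] E. Asarin and O. Maler, *Achilles and the tortoise climbing up the arithmetical hierarchy*, J. Comput. System Sci. 57 (1998), 389–398.

[3] J.-M. Coron, L. Deng and X. Zhang, *A Palais–Smale type condition for optimal control problems*, arXiv:2610.13070.

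[4] P. Haim-Kislev, *On the symplectic size of convex polytopes*, Geom. Funct. Anal. 29 (2019), 440–463.

[5] A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.

[6] I. Kupka, *Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds*, Proc. Amer. Math. Soc. 16 (1965), 954–957.

[7] E. Le Donne, R. Montgomery, A. Ottazzi, P. Pansu and D. Vittone, *Sard property for the endpoint map on some Carnot groups*, Ann. Inst. H. Poincaré Anal. Non Linéaire 33 (2016), 1639–1666.

[8] A. Lerario, L. Rizzi and D. Tiberio, *Sard properties for polynomial maps in infinite dimension*, arXiv:2407.02296.

[9] A. Lerario, L. Rizzi and D. Tiberio, *A sub-Riemannian endpoint map with no regular values*, arXiv:2609.05991.

[10] M. Skrzypczak, *Büchi VASS recognise ω-languages that are $\Sigma^1_1$-complete*, arXiv:1708.09658.

[11] J. Souček and V. Souček, *Morse–Sard theorem for real-analytic functions*, Comment. Math. Univ. Carolinae 13 (1972), 45–51.

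[12] M. Struwe, *A global compactness result for elliptic boundary value problems involving limiting nonlinearities*, Math. Z. 187 (1984), 511–517.

[13] A. Visintin, *Strong convergence results related to strict convexity*, Comm. Partial Differential Equations 9 (1984), 439–466.

[14] B. Wang and I. Zelenko, *An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps*, arXiv:2610.24080.

[15] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
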